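# A Note on ℓ_p-Samplers with Exponentially Small Failure Probability

Claude

*Autonomous unpublished manuscript*

We determine the space needed for ℓ_p-sampling when the failure probability may be exponentially small. The answer is tight up to a constant for $0<p<2$ and up to polylogarithmic factors for $p\ge2$, in the ranges stated below.

A vector $x\in\mathbb Z^n$ starts at $0$ and receives positive and negative updates from an oblivious adversary. The stream length, and every $|x_i|$ at every time, are at most $M=n^c$. Here $p>0$ and $c\ge2$ are constants and $n$ is large. Let $F=\sum_j|x_j|^p$ and $\mu(i)=|x_i|^p/F$.

Following Nelson, Pachocki and Wang [NPW17], a sampler with failure probability $\delta$ must produce a true sample except with probability $\delta$. Formally, for every stream ending in $x\ne0$, its output is within total variation distance $\delta$ of $\mu$. Random coins are public and only space is charged. We write $t=\ln\frac1\delta$ and assume

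$$e^{-n}\le\delta\le e^{-15}.\tag{1}$$

For $\delta$ in a wide range, [NPW17] proves a lower bound of $t\log^2n$ bits up to a factor $O((\log\log n+\log t)^2)$. It was sharpened to $\Omega(t\log^2n)$ for $t\le n^{0.99}$ in [KNP+17], which matches the ℓ_0-sampler of [JST11]. The hard vectors are binary, so the bound holds for every $p$. We ask for which $p>0$ it can be improved.

Known algorithms do not settle this. The perfect samplers of [JW18, SWZ25] for $p\le2$ and of [WXZ25] for $p>2$ have additive error $n^{-C}$ for a constant $C$. Repetition makes them report "fail" less often, but it does not reduce this error. To our knowledge, no upper bound nearly linear in $t$ was known for $p>0$ and $\delta=n^{-\omega(1)}$. Additive error $\delta$ alone is known to cost $\Omega(\min\{n,t\})$ bits [JWZ22]. For $p>2$, we know of no lower bound for samplers in which $t$ multiplies $n^{1-2/p}$.

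We prove three results.

1. For $p\ge2$ and $c$ large enough, every sampler needs $\Omega(\min\{n,\;n^{1-2/p}\,t\log n\})$ bits. For $p>2$ this is a polynomial improvement on [NPW17, KNP+17].
2. For $0<p<2$, $O(t\log^2n)$ bits suffice. So for these $p$ and $t\le n^{0.99}$, the bound of [KNP+17] cannot be improved.
3. For $p\ge2$, $n^{1-2/p}\,t\log^{O(1)}n$ bits suffice. Since storing $x$ takes $O(n\log n)$ bits, the first result is tight up to polylogarithmic factors throughout (1).

**Remark 1.** *Our samplers use real-valued public coins, and we make no claim about running time. They are linear sketches, so there are only $(2M+1)^n$ inputs to consider. By Hoeffding's inequality, $\mathrm{poly}(n)/\delta^2$ settings of the coins then suffice for error $2\delta$, as in [New91]. Hence in a non-uniform model the upper bounds also hold when random bits are charged.*

**Remark 2.** *The lower bound applies to arbitrary algorithms, linear or not. It uses negative and polynomially large entries. No such bound holds for binary vectors, where $\mu$ does not depend on $p$.*

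## 1 $\Omega(\min\{n,\,n^{1-2/p}\log n\log\frac1\delta\})$ Bits Lower Bound

Fix integers $1\le k\le N<n$. Consider an algorithm with $\mathsf s$ bits of memory that outputs a set $O\subseteq[n]$. Assume that for every stream ending in $x\neq0$ and every $i$,

$$\mathbb P(i\in O)\le\delta\ \text{ if }x_i=0,\qquad \mathbb P(i\in O)\ge\tfrac13\ \text{ if }\mu(i)\ge\tfrac1{2k}.\tag{2}$$

A sampler satisfies (2) with $k=1$.

The hard input is Gaussian noise plus a spike at coordinate $i$. This input gives lower bounds on the dimension of linear sketches for heavy hitters [LNW18] and for frequency moments [GW18] at small failure probability. We hide it behind the random vectors of many players, an idea from [HLY19]. A reduction to linear sketches for streams of polynomial length appears in [JLY26]. We argue directly instead, because we need both an exact zero and an exponentially small probability.

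The plan is to find a shift that the algorithm cannot notice and that cancels the spike exactly. The shift depends on the algorithm's coins, but the noise conceals most of that dependence.

### 1.1 Protocol

For a large constant $C_p$, set

$$K=8n^2,\quad B=Kn,\quad\rho=\lceil C_p(N/k)^{1/p}\rceil,\quad\sigma=4\rho B^5,\quad h=\rho\sigma .$$

Choose $T=\mathrm{poly}(n)$ with $3hB\sqrt{2N\ln(TK)/T}\le0.01$.

**Algorithm 1** Presenting a Vector $x\in\mathbb Z^N$.

1. For $r=1,\dots,T$, player $r$ draws $X_r$ uniformly from $[K]^N$, adds it using $N$ updates, and passes the memory on.
2. The last player adds $x-S$, where $S=\sum_rX_r$, sets coordinate $n$ to $1$, and obtains $O$.

Let $\Pi$ consist of all the algorithm's coins and the $T$ memory states passed on. Given $\Pi$, the $X_r$ are independent, and each is uniform on some set $A_r$. Since each state has $\mathsf s$ bits,

$$\mathbb E\ln(K^N/|A_r|)\le\mathsf s.\tag{3}$$

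For $v\in\mathbb Z^N$, let $\|v\|_\Pi$ be the total variation distance between $S$ and $S+v$ given $\Pi$. This quantity is subadditive in $v$. Norms without a subscript are Euclidean, and information is measured in nats.

### 1.2 Analysis

We may assume $\mathsf s\le N/10^6$.

**Lemma 1.** *There is an $r$ such that, if $D$ is the difference of two independent uniform elements of $A_r$, then $\mathbb E\|D\|_\Pi\le\sqrt{2N\ln(TK)/T}$.*

*Proof.* Conditional independence gives $\sum_rI(X_r;S\mid\Pi)\le H(S)\le N\ln(TK)$. Choose the $r$ with the smallest term, and let $S'=S-X_r$. Given $\Pi$ and $X_r=a$, the sum is distributed as $S'+a$. By the inequalities of Pinsker and Jensen, the distance between the laws of $S'+a$ and $S$ is at most $\sqrt{N\ln(TK)/2T}$ on average over $\Pi$ and $a\in A_r$.

Adding an independent variable cannot increase total variation distance. So $\|a-a'\|_\Pi$ is at most the distance between $S'+a$ and $S'+a'$. Now use the triangle inequality. □

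Fix this $r$. Let $A=A_r$, let $X$ be uniform on $A$, and let $\Sigma$ be its covariance matrix given $\Pi$. Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue below $1$. Draw $i\in[N]$ uniformly and independently of everything else. Call $(\Pi,i)$ *good* if

$$P_{ii}\le\frac{10^4\,\mathsf s}{N\ln n}\qquad\text{and}\qquad\mathbb P(D_i=1\mid\Pi,i)\ge\frac1{8K}.$$

**Lemma 2.** *The pair $(\Pi,i)$ is good with probability at least $0.97$.*

*Proof.* By (3), $\Delta=\ln(K^N/|A|)$ is at most $100\,\mathsf s$ with probability at least $0.99$. Fix such a $\Pi$.

We first show that $d=\operatorname{rank}P$ is at most $\Delta/\ln n$. Suppose $d\ge1$, and write $P=V^{\top}V$, where $V$ has $d$ orthonormal rows. By Markov's inequality, at least half of the $a\in A$ satisfy $\|V(a-\mathbb EX)\|\le\sqrt{2d}$. By Cauchy–Binet, some set $J$ of $d$ columns has $|\det V_J|\ge N^{-d/2}$.

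Fix the coordinates of such an $a$ outside $J$, and apply $V_J$ to the unit cubes centered at the possible values of $a_J$. The images have disjoint interiors, have volume at least $N^{-d/2}$ each, and lie in a ball of radius $2\sqrt d$. So there are at most $(4N)^d$ of them. Hence

$$|A|\le2K^{N-d}(4N)^d\le K^Nn^{-d},$$

as claimed. Since $\sum_iP_{ii}=d$, the first condition holds for at least $99\%$ of the indices $i$.

The divergences of the marginals of $X$ from uniform sum to at most $\Delta\le N/10^4$. By Pinsker's inequality, at least $99\%$ of the marginals are within distance $0.075$ of uniform. In such a marginal, at most $0.15K$ values have probability below $1/2K$. So there are at least $K/2$ pairs of consecutive values that both have probability at least $1/2K$. This gives the second condition. □

**Lemma 3.** *For each good $(\Pi,i)$ there is a random $v\in\mathbb Z^N$ with $v_i=h$ such that, conditioned on $(\Pi,i)$,*

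$$\mathbb E\|v-he_i\|^2\le4h^2P_{ii}+2\sigma^2,\qquad\mathbb E\|v\|_\Pi\le3hB\;\mathbb E\|D\|_\Pi .$$

*Proof.* Note that $P_{ii}\le1/2$. Let $u=(e_i-Pe_i)/(1-P_{ii})$. Then $u_i=1$, $\|u\|^2\le2$ and $\|u-e_i\|^2\le2P_{ii}$. Since $Pu=0$, there is a vector $b$ with $\Sigma b=u$ and $\|b\|\le\sqrt2$.

We have $\|D\|\le B$, $\mathbb ED=0$ and $\mathbb EDD^\top=2\Sigma$. Reweight the law of $D$ by the density $1+\langle b,D\rangle/(2B)$, which lies in $[0,2]$. The new mean is $u/B$. Let $v'$ be a sum of $hB$ independent reweighted copies. Then $\mathbb Ev'=hu$ and $\mathbb E\|v'-hu\|^2\le hB^3$.

To obtain $v$, add $|h-v'_i|$ fresh copies of $D$, each conditioned on $D_i=\operatorname{sign}(h-v'_i)$. Then $v_i=h$. Since $|h-v'_i|\le\|v'-hu\|$, we have $\|v-hu\|\le2B\|v'-hu\|$. Thus $\mathbb E\|v-hu\|^2\le4hB^5=\sigma^2$, and the first bound follows.

The law of $D$ is symmetric, so each conditioned copy has density at most $8K$. By subadditivity,

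$$\mathbb E\|v\|_\Pi\le\big(2hB+8K\sqrt{hB^3}\big)\,\mathbb E\|D\|_\Pi\le3hB\;\mathbb E\|D\|_\Pi.\qquad\square$$

**Theorem 1.** *Let $p>0$, let $c$ be large enough in terms of $p$, and assume (1). For $1\le k\le N<n$, every algorithm satisfying (2) has*

$$\mathsf s=\Omega\big(\min\{N,\;k^{2/p}N^{1-2/p}\,t\log n\}\big).$$

*In particular, for $p\ge2$, an ℓ_p-sampler needs $\Omega(\min\{n,\,n^{1-2/p}\,t\log n\})$ bits.*

*Proof.* Let $w=v-he_i$ if $(\Pi,i)$ is good, and let $w=0$ otherwise. In both cases $w_i=0$.

Let $y\in\mathbb Z^N$ have $y_i=0$, with the other coordinates fresh and independent and $\mathbb P(y_j=a)\propto e^{-a^2/2\sigma^2}$. These discrete Gaussians satisfy the standard bound $\mathbb Ee^{\lambda y_j}\le e^{\lambda^2\sigma^2/2}$. So $\|y\|_\infty\le n\sigma$ except with probability $2ne^{-n^2/2}\le\delta$. When this bound holds, the streams presenting $y$ and $y+he_i$ obey the bound $M$, for $c$ large enough.

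Let $f(x)$ be the probability, over $S$ given $\Pi$, that $i\in O$ when Algorithm 1 presents $x$. By (2),

$$\mathbb Ef(y)\le2\delta.$$

For large $C_p$, Markov's inequality gives $1+\sum_j|y_j|^p\le kh^p$ with probability at least $0.99$. In that case $\mu(i)\ge1/2k$ when $y+he_i$ is presented. Hence $\mathbb Ef(y+he_i)\ge0.32$.

Given $\Pi$, the output depends only on $x-S$, so $|f(x)-f(x-v)|\le\|v\|_\Pi$. Lemmas 1–3 and the choice of $T$ give

$$\mathbb Ef(y-w)\ge0.32-0.03-0.01>\tfrac14 .$$

For a fixed integer vector $w$ with $w_i=0$, the Kullback–Leibler divergence of $y-w$ from $y$ is exactly $\|w\|^2/2\sigma^2$. By convexity and Lemma 3, the divergence of $(\Pi,i,y-w)$ from $(\Pi,i,y)$ is at most

$$1+\frac{2\cdot10^4\,\rho^2\,\mathsf s}{N\ln n}.$$

By data processing, it is at least $\frac14\ln\frac1{2\delta}-\ln2$. (This step is the divergence form of Lemma 8 in [NPW17].) Since $t\ge15$, we get $\mathsf s=\Omega(Nt\ln n/\rho^2)$. For a sampler, take $k=1$ and $N=n-1$. □

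**Remark 3.** *An algorithm that draws $k<n$ samples, with or without replacement, to within total variation distance $\delta$ also satisfies (2). For $0<p\le2$, take $N=\min\{n-1,\lfloor k(t\ln n)^{p/2}\rfloor\}$. This gives $\Omega(\min\{n,\,k(t\log n)^{p/2}\})$ bits. In contrast, $k$ distinct ℓ_0-samples cost only $O((k+t)\log^2n)$ bits [JST11, KNP+17]. So this additive dependence on $k$ and $t$ is special to $p=0$.*

## 2 $O(\log^2n\log\frac1\delta)$ Bits Upper Bound for $0<p<2$

We will build a trial that produces a sample with constant probability. It uses about $t$ counters to make sure the sample is a nonzero coordinate. Repeating it $t$ times would cost $t^2$ counters. Instead we repeat it $O(\log n)$ times and fall back on an ℓ_0-sample. The fallback adds a small multiple of the uniform distribution to the output law. We subtract exactly that multiple by occasionally discarding a successful sample.

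### 2.1 Framework

This subsection applies to every $p>0$. Let $\tau=\lceil C_0(t+\ln n)\rceil$, so $\tau\le n^2$. A quantity is *negligible* if it is at most $n^{O(1)}e^{-\tau}$ in absolute value, where the exponent depends only on $p$ and $c$. We choose the constant $C_0$ last, so that the total negligible error is below $\delta/2$.

Let $F_0$ be the size of the support of $x$, and let $\nu$ be uniform on the support. The next lemma is the usual ℓ_0-sampler, with exponential priorities.

**Lemma 4.** *A linear sketch of $O(\tau\log^2n)$ bits returns, up to negligible error, an index $U\sim\nu$ and an exponential variable $E$ of mean $1/F_0$.*

*Proof.* Give each index an independent exponential priority of mean $1$. For $0\le l\le\log_2n$, restrict $x$ to the indices of priority at most $\tau2^{-l}$. Store $24\tau$ Vandermonde measurements of each restriction, modulo a prime in $(2M,4M]$. These determine any $12\tau$-sparse restriction.

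Except with negligible probability, the restriction at $l=\lfloor\log_2F_0\rfloor$ is nonzero and $12\tau$-sparse. Decode from the largest $l$ downwards until a nonzero vector appears. Return its nonzero index of least priority, together with that priority. □

A *trial* is a linear sketch that outputs either "fail" or a pair $(I,W)$, with $I\in[n]$ and $0\le W\le W_{\max}=n^{O(1)}$. For every $x\ne0$ it must satisfy, up to negligible errors,

$$\mathbb P(I=i)=a\,\mu(i)\ \text{ for all }i,\qquad\mathbb E\big[W\,\mathbf 1\{I=i\}\big]=1\ \text{ whenever }x_i\ne0.\tag{4}$$

Here $a=\Omega(1)$ is a number that does not depend on $x$.

Choose $L=O(\log n)$ so that $\beta=(1-a)^L$ and $d=\beta/(1-\beta)$ satisfy $d\,\tau W_{\max}\le1$.

**Algorithm 2** The Sampler.

1. Run independent trials $0,1,\dots,L$, and obtain $(U,E)$ from Lemma 4.
2. If trials $1,\dots,L$ all fail, return $U$. Otherwise let $J$ be the first index they output.
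3. If trial $0$ outputs $(I,W)$, discard it with probability $\min\{1,dWE\}$. If it is not discarded, return $I$.
4. Return $J$.

**Lemma 5.** *A trial using $\mathsf s'$ bits gives a sampler with failure probability $\delta$ using $O(\mathsf s'\min\{t,\log n\}+t\log^2n)$ bits.*

*Proof.* If $t\le\ln n$, run $O(t)$ trials and return the first index output.

Otherwise $\tau=O(t)$, and we use Algorithm 2. The minimum in step 3 matters only when $E>\tau$, which has negligible effect. By (4), the probability that trial $0$ outputs $i$ and is discarded is $d\,\nu(i)$. So, up to negligible error, the output law is

$$\beta\nu+(1-\beta)\big(a\mu-d\nu+(1-a+d)\mu\big)=\mu.\qquad\square$$

Ordinary rounding of a real sketch to accuracy $\delta$ would take $\Omega(t)$ bits per counter. We avoid this with Gaussian smoothing, as in lattice cryptography [Reg09, Pei10]. Below, the $G_j$ are independent standard Gaussians.

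**Lemma 6.** *Let $a_1,\dots,a_n\in\mathbb R$ and $\sigma_0,\dots,\sigma_n\ge\sigma_*>0$, and put $\eta=\sigma_*/(Mn^2)$. Independently draw $\tilde a_j\in\eta\mathbb Z$ with probability proportional to $e^{-(\tilde a_j-a_j)^2/2\sigma_j^2}$. If $\|x\|_\infty\le M$, then*

$$\sum_j\tilde a_jx_j+\sigma_0G_0\qquad\text{and}\qquad\sum_j(a_j+\sigma_jG_j)x_j+\sigma_0G_0$$

*are at negligible total variation distance.*

*Proof.* Split $\sigma_0G_0$ into $n$ independent parts of equal variance. For each $x_j\ne0$, it suffices to compare $\tilde a_j+N(0,\rho^2)$ with $N(a_j,\sigma_j^2+\rho^2)$, where $\rho^2=\sigma_0^2/(nx_j^2)$.

Let $\varphi_\kappa$ be the density of $N(0,\kappa^2)$, and set $\kappa^{-2}=\sigma_j^{-2}+\rho^{-2}$. Completing the square shows that, at each point, the ratio of the two densities has the form

$$\sum_{u\in\eta\mathbb Z}\varphi_\kappa(u-b)\Big/\sum_{u\in\eta\mathbb Z}\varphi_{\sigma_j}(u-a_j)$$

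for some real $b$. By Poisson summation, both sums equal $\eta^{-1}(1+O(e^{-\kappa^2/\eta^2}))$. Finally, $\kappa^2/\eta^2\ge n^3/2$. □

We store the integer $\sum_j\tilde a_jx_j/\eta$ and add $\sigma_0G_0$ at query time. The query procedure never looks at the $\tilde a_j$. We may therefore analyze it as if it received the real measurement, with the $G_j$ hidden from it.

### 2.2 Trial

Let $0<p<2$ and $\alpha=p/2$. We scale infinitely many copies of each coordinate by Poisson arrival times. This is the limit of the duplication in [JW18]; such a limit is also used with dense Gaussian sketches in [SWZ25]. To get (4), we make the whole experiment invariant under scaling, including the rounding noise.

Put $\varepsilon=1/(2\tau)$ and add a dummy coordinate $x_0=\varepsilon^{1/p}$, whose contributions are added at query time. Let $\Phi=F+\varepsilon$ and $\omega=\Phi^{1/p}$. Then $\omega\le\omega_{\max}=(nM^p+1)^{1/p}$.

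Let $S$ be the positive stable variable with $\mathbb Ee^{-\lambda S}=e^{-\lambda^\alpha}$. For independent copies $S_j$, the sum $\sum_{j=0}^nx_j^2S_j$ is distributed as $\omega^2S$. Markov's inequality, applied to $e^{-S/u}$ and to $1-e^{-S/u}$, gives

$$\mathbb P(S\le u)\le e^{1-u^{-\alpha}},\qquad\mathbb P(S>u)\le2u^{-\alpha}.\tag{5}$$

Let $m$ be a large constant multiple of $\tau$. The trial has three independent parts.

*Norm estimate.* A *stable row* is $Y=\sum_{j=0}^n\sqrt{2S_j}\,G_jx_j$, with fresh variables. It satisfies $\mathbb E\cos(uY)=e^{-|u|^p\Phi}$. As in [Ind06], let $R$ be a suitable constant times the median of $|Y|$ over $m$ stable rows. The law of $R/\omega$ does not depend on $x$, and $\omega\le R\le2\omega$ except with negligible probability.

*Correction for the dummy.* From one more stable row $Y$, compute

$$\theta=\frac12+\frac\varepsilon2\int_0^\tau e^{\varepsilon u}\cos(u^{1/p}Y)\,du .$$

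(Cosines of stable rows are used for estimation in [KNW10].) We have $|2\theta-1|\le\sqrt e-1$, so $\frac16\le\theta\le1$. Since $F\ge1$, up to negligible error,

$$\mathbb E\theta=\frac12+\frac\varepsilon{2F}=\frac\Phi{2F}.\tag{6}$$

*Main rows.* For each $j\in\{0,\dots,n\}$, take a Poisson process of rate $1$ on $(0,\infty)$. An arrival $\gamma$ in process $j$ is a *point* $q=(j,\gamma)$ with *label* $j$. Give each point a public vector $g_q\sim N(0,I_m)$, and let

$$y=\sum_{q=(j,\gamma)}\gamma^{-1/p}x_j\,g_q+\sum_{j=0}^n\sqrt{S_j}\,x_j\,G_j ,$$

where the $G_j\sim N(0,I_m)$ are hidden. The series converges almost surely because $p<2$.

All rows are implemented by Lemma 6 with $\sigma_*=x_0\tau^{-1/p}$. The dummy's noise term serves as $\sigma_0G_0$. By (5), the hypothesis of the lemma fails with negligible probability.

We store $y$ modulo $Q$, the least multiple of $\eta$ above $24\tau^2\omega_{\max}$. Let $\bar y\in[-Q/2,Q/2)^m$ be its representative. A point $q$ *matches* a vector $z$ if $|\langle g_q,z\rangle|\ge0.9\|g_q\|\|z\|$. The number $c_0$ below is defined in Lemma 8.

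**Algorithm 3** A Trial for $p<2$.

1. Fail unless $\|\bar y\|_\infty\le\tau R$ and exactly one point $(j,\gamma)$ with $\gamma\le\tau$ matches $\bar y$. Select that point.
2. Fail if $j=0$.
3. With probability $\theta$, output $I=j$ and $W=\min\{W_{\max},1/(c_0\theta\gamma)\}$. Otherwise fail.

### 2.3 Analysis

Give each point with $x_j\ne0$ the *time* $\Phi\gamma/|x_j|^p$. By superposition, the times $\Gamma_1<\Gamma_2<\cdots$ form a Poisson process of rate $1$. Their labels are independent of the times and of each other, and equal $j$ with probability $|x_j|^p/\Phi$. After absorbing the sign of $x_j$ into $g_q$, which does not affect matching,

$$y/\omega=\sum_{l\ge1}\Gamma_l^{-1/p}g_l+\sqrt S\,G,\qquad S=\omega^{-2}\sum_jx_j^2S_j,\tag{7}$$

where $G$ and the $g_l$ are independent standard Gaussian vectors. Given the points and the $S_j$, the coordinates of $y$ are independent with law $N(0,V)$, where $V=\omega^2(\sum_l\Gamma_l^{-2/p}+S)$.

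Let SUCC be the event that $\sqrt V\le6\tau\omega$, that $\|y\|_\infty\le\tau R$, and that the point with time $\Gamma_1$ matches $y$.

**Lemma 7.** *Except with negligible probability, step 1 selects a point exactly when SUCC holds, and the selected point has time $\Gamma_1$.*

*Proof.* Suppose $\sqrt V>6\tau\omega$. Each coordinate of $\bar y$ has density at most $1/Q+1/\sqrt{2\pi V}$, so it lies in $[-2\tau\omega,2\tau\omega]$ with probability less than $1/e$. Hence step 1 fails, except with negligible probability.

Suppose $\sqrt V\le6\tau\omega$. Then $\bar y=y$ except with negligible probability. The first point has $\gamma\le\Gamma_1$, and $\mathbb P(\Gamma_1>\tau)=e^{-\tau}$. Every other point contributes at most half of $V$, so the correlation between its vector and $y$ is at most $1/\sqrt2$ in absolute value. By Bernstein's inequality it matches $y$ with probability $e^{-\Omega(m)}$. Take a union bound over the points with $\gamma\le\tau$, whose expected number is $(n+1)\tau$. □

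**Lemma 8.** *The numbers $a_0=\mathbb P(\mathrm{SUCC})$ and $c_0=\mathbb E[\mathbf 1_{\mathrm{SUCC}}/\Gamma_1]$ do not depend on $x$ and are $\Omega(1)$. Algorithm 3 satisfies (4) with $a=a_0/2$.*

*Proof.* By (7), the law of $(\mathbf 1_{\mathrm{SUCC}},\Gamma_1)$ does not depend on $x$, and this pair is independent of the first label.

Choose a constant $u\le1$ such that

$$\sum_{l\ge2}(\Gamma_l-\Gamma_1)^{-2/p}+S\le0.1\,u^{-2/p}$$

holds with probability at least $1/2$. This event is independent of $\Gamma_1$. If it holds and $\Gamma_1\in[u/2,u]$, then $V=O(\omega^2)$ and the first point has correlation at least $0.95$ with $y$. SUCC then holds with probability $1-o(1)$. So $a_0,c_0=\Omega(1)$.

By Lemma 7 and (6), up to negligible error,

$$\mathbb P(I=i)=a_0\cdot\frac{|x_i|^p}\Phi\cdot\frac\Phi{2F}=\frac{a_0}2\,\mu(i).$$

On SUCC with first label $i\neq0$, we have $1/\gamma=\Phi/(|x_i|^p\Gamma_1)\le(6\tau)^p\Phi$. So a suitable $W_{\max}=n^{O(1)}$ is not reached. The factor $\theta$ in $W$ cancels the probability in step 3, and

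$$\mathbb E[W\mathbf 1\{I=i\}]=\frac{|x_i|^p}\Phi\;\mathbb E\left[\frac{\mathbf 1_{\mathrm{SUCC}}\,\Phi}{c_0|x_i|^p\Gamma_1}\right]=1$$

up to negligible error. □

**Theorem 2.** *For $0<p<2$ and $\delta$ as in (1), there is a public-coin ℓ_p-sampler with failure probability $\delta$ that uses $O(\log^2n\log\frac1\delta)$ bits in the worst case.*

*Proof.* The main rows take $O(m\log(Q/\eta))=O(\tau\log n)$ bits.

Let $Z_r=1+\max_jS_j$ in the $r$-th stable row. Except with negligible probability, every rounded coefficient is at most $n^2$ times its parameter $\sigma_j$ in absolute value. Row $r$ then needs $O(\log n+\log Z_r)$ bits. By (5), $\mathbb EZ_r^{\alpha/2}=O(n)$. Markov's inequality for $\prod_rZ_r^{\alpha/2}$ gives $\sum_r\log Z_r=O(\tau\log n)$ except with negligible probability.

If the coins violate these bounds or the hypothesis of Lemma 6, the trial stores nothing and fails. Thus $\mathsf s'=O(\tau\log n)$. Apply Lemma 5, noting that $\tau\min\{t,\log n\}=O(t\log n)$. □

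## 3 $n^{1-2/p}\log\frac1\delta\cdot\log^{O(1)}n$ Bits Upper Bound for $p\ge2$

For $p\ge2$ the series (7) diverges, and we lose scale invariance. The success probability now depends on $x$, so we divide it out with a nearly unbiased estimate of its reciprocal. The estimate needs about $\tau$ independent runs, and we cannot afford to verify each with confidence $e^{-\tau}$. We therefore verify in levels and take only a few runs to the expensive ones. This is in the spirit of multilevel debiasing [RG15].

### 3.1 Trial

A linear sketch of $n^{1-2/p}\log^{O(1)}n$ bits approximates $\|x\|_p$ within a factor $1.1$ with probability $2/3$ [AMS99, IW05, AKO11]. From the median of $O(\tau)$ copies we obtain $R$ with $\|x\|_p\le R\le2\|x\|_p$, except with negligible probability. We condition on such an $R$ from now on. For a large constant $C$, set

$$\gamma_0=\frac1{8^pnM^p},\quad D=11+2n^{1-2/p}\ln\frac1{\gamma_0},\quad\ell=\lceil\log_2\tau\rceil,\quad\Delta=\frac1{\ell+2},\quad m_l=2^l\lceil CD\Delta^{-2}\ln n\rceil .$$

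A *run* uses, for each $j\in[n]$, a fresh Poisson process of rate $1$ on $[\gamma_0,1]$. The *value* of a point $q=(j,\gamma)$ is $z_q=\gamma^{-1/p}|x_j|/R$. For each level $l=0,\dots,\ell$, the run has the vector

$$y_l=\frac1R\Big(\sum_{q=(j,\gamma)}\gamma^{-1/p}x_j\,g_{q,l}+\frac1n\sum_{j=0}^nx_jG_{j,l}\Big)\in\mathbb R^{m_l}.$$

Here $x_0=1$, the $g_{q,l}$ are public standard Gaussian vectors, and the $G_{j,l}$ are hidden ones. We implement it by Lemma 6 with $\sigma_*=1/n$, and divide by $R$ at query time. All coefficients are $n^{O(1)}$ except with negligible probability, in which case the trial fails. So each row takes $O(\log n)$ bits.

Define

$$\mathcal B(u)=\{(z,v):\ 2-u\Delta\le z\le3+u\Delta,\ \ v\le(1+u\Delta)D\}.$$

A point $q$ *passes level $l$* if $\big(|\langle g_{q,l},y_l\rangle|/m_l,\ \|y_l\|^2/m_l\big)\in\mathcal B(l+1)$.

**Algorithm 4** A Run.

1. Reject at level $0$ unless exactly one point $q$ passes level $0$.
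2. For $l=1,\dots,\ell$: if $q$ does not pass level $l$, reject at level $l$ and stop.
3. Accept $q$.

In a *planted run* we add one more point at query time. Its value $z$ has density $1/(z\ln4)$ on $[1,4]$, and it adds $z$ times its own fresh Gaussian vector to each $y_l$. Step 1 then also requires $q$ to be the planted point.

Let $\pi$ and $\pi^*$ be the acceptance probabilities of an ordinary run and a planted run. Lemma 9 gives a constant $\pi_0>0$ with $\pi,\pi^*\ge\pi_0$. Lemma 11 gives estimates $Z,Z^*\in[1,2/\pi_0]$ of $1/\pi$ and $1/\pi^*$, computed from separate independent runs.

**Algorithm 5** A Trial for $p\ge2$.

1. Perform an ordinary run, and fail if it rejects. Let $(j,\gamma)$ be the accepted point.
2. Let $\theta=\pi_0Z/2$. With probability $\theta$, output $I=j$ and $W=Z^*/(\theta\gamma\,p\ln4)$. Otherwise fail.

### 3.2 Analysis

Call a point *central* if its value is in $[1,4]$. When $x_j\ne0$, all the corresponding values of $\gamma$ lie in $[\gamma_0,1]$. So the values of the unplanted central points form a Poisson process of intensity $\Lambda pz^{-p-1}dz$, where $\Lambda=F/R^p\in[2^{-p},1]$. Their labels are independent samples from $\mu$, independent of the values. The noncentral points are independent of all this.

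**Lemma 9.** *In both kinds of run:*

1. *the probability $b_l$ of rejecting at level $l\ge1$ is at most $n^{-8\cdot2^l}$;*
2. *a noncentral point is accepted with negligible probability;*
3. *the acceptance probability is at least a constant $\pi_0>0$.*

*Proof.* Condition on the points. The levels are independent, and each coordinate of $y_l$ has variance $V=\sum_qz_q^2+(1+\|x\|_2^2)/(nR)^2$. Let $\epsilon_l=n^{-20\cdot2^l}$. For a fixed point $q$, Bernstein's inequality shows that, except with probability $\epsilon_l$,

$$\Big|\frac{\|y_l\|^2}{m_l}-V\Big|\le\frac{\Delta V}5,\qquad\Big|\frac{|\langle g_{q,l},y_l\rangle|}{m_l}-z_q\Big|\le\frac\Delta3\sqrt{V/D}.$$

Suppose these bounds hold. If $V>2D$, the point does not pass. If $V\le2D$, the two errors are below $\Delta D/2$ and $\Delta/2$. So, except with probability $\epsilon_l$, the point passes level $l$ if $(z_q,V)\in\mathcal B(l+\frac12)$, and does not pass if $(z_q,V)\notin\mathcal B(l+\frac32)$.

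Whether or not $(z_q,V)$ lies in $\mathcal B(l+\frac12)$, the point therefore passes level $l-1$ but not level $l$ with probability at most $\epsilon_{l-1}$. A noncentral point passes level $l$ with probability at most $\epsilon_l$. The expected number of points is at most $n+1$. This proves the first two claims.

With probability $\Omega(1)$ there is exactly one central point (the planted one, in a planted run), and its value is in $[2,3]$. Since $\|x\|_2^2\le n^{1-2/p}R^2$, the expected contribution to $V$ from the noise and the noncentral points is at most

$$1+n^{1-2/p}\int_{\gamma_0}^1\gamma^{-2/p}d\gamma\le\frac{D-9}2 .$$

So, independently and with probability at least $1/2$, this contribution is at most $D-9$. The central point then has $(z_q,V)\in\mathcal B(0)$. The probability that both events occur and the run still rejects is at most $n\epsilon_0+\sum_l\epsilon_l=o(1)$. □

**Lemma 10.** *Up to negligible errors, an ordinary run accepts a point with label $i$ with probability $\pi\mu(i)$. If $x_i\ne0$, then*

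$$\mathbb E\big[\gamma^{-1}\mathbf 1\{\text{a point }(i,\gamma)\text{ is accepted}\}\big]=\pi^*p\ln4 .$$

*Proof.* By Lemma 9 we may count only central points. After the signs of the $x_j$ are absorbed into the Gaussian vectors, the run depends on the central points only through their values. So the accepted label has law $\mu$ and is independent of the accepted value. This proves the first claim.

Let $\psi(z)$ be the acceptance probability of a planted run with planted value $z$. The Mecke formula [LP17, Theorem 4.1] says that an expected sum over the points of a Poisson process equals the integral, against the intensity, of the expected summand with one point added. Since $\gamma^{-1}=z^pR^p/|x_i|^p$, the expectation in the lemma is

$$\mu(i)\,\frac{R^p}{|x_i|^p}\int_1^4z^p\,\psi(z)\,\Lambda pz^{-p-1}dz=p\int_1^4\psi(z)\,\frac{dz}z=\pi^*p\ln4.\qquad\square$$

**Lemma 11.** *Using $O(\tau\ell^3D\log n)$ rows, we can compute $Z\in[1,2/\pi_0]$ such that $\mathbb EZ-1/\pi$ is negligible. The same holds for $\pi^*$.*

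*Proof.* The two cases are identical. Let $\kappa=\lceil6/\pi_0\rceil$, $r=\kappa\tau$ and $N_l=\lceil\kappa^2r/2^l\rceil$. For each $l=0,\dots,\ell$, take $N_l$ fresh runs and store only their levels $0,\dots,l$. The number of rows is at most $\sum_l2m_lN_l=O(\tau\ell^3D\log n)$.

Let $X_l$ count the runs in group $l$ that reject at level $l$. The $X_l\sim\mathrm{Bin}(N_l,b_l)$ are independent, and $\sum_{l\ge0}b_l=1-\pi$. For vectors $j=(j_0,\dots,j_\ell)$ of nonnegative integers, write $|j|=\sum_lj_l$. Define

$$Z'=\sum_{|j|\le r,\ j_l\le N_l}\binom{|j|}{j_0,\dots,j_\ell}\prod_l\frac{\binom{X_l}{j_l}}{\binom{N_l}{j_l}},\qquad Z=\min\{Z',2/\pi_0\}.$$

The term $j=0$ shows that $Z\ge1$. Each product has expectation $\prod_lb_l^{j_l}$. So $\mathbb EZ'$ is the multinomial expansion of $1/\pi=\sum_{h\ge0}(\sum_lb_l)^h$ with two kinds of terms omitted.

The terms with $|j|>r$ sum to at most $(1-\pi)^r/\pi$, which is negligible. They include all terms with $j_0>N_0$. For $l\ge1$, replacing $b_l$ by $\pi_0/2$ leaves the full series at most $2/\pi_0$. So the terms with $j_l>N_l$ sum to at most $(2/\pi_0)(2b_l/\pi_0)^{N_l}$. This is negligible by Lemma 9, since $2^lN_l\ge\tau$.

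It remains to bound $\mathbb E(Z'-Z)$. Let $\hat b=\sum_lX_l/N_l$. Then

$$Z'\le\sum_{h\le r}\hat b^{\,h}\le(r+1)e^{r\hat b}.$$

In particular $Z'=Z$ whenever $\hat b\le1-\pi/2$.

Put $\lambda=\kappa r$. Hoeffding's lemma gives $\mathbb Ee^{\lambda X_0/N_0}\le e^{\lambda b_0+r/8}$. For $l\ge1$ we have $\lambda/N_l\le2^l$, so $\mathbb Ee^{\lambda X_l/N_l}\le\exp(N_lb_le^{2^l})$. By Lemma 9 and $N_l\le n^3$, the product of these factors over $l\ge1$ is at most $2$. Therefore

$$\mathbb E\big[e^{r\hat b}\,\mathbf 1\{\hat b>1-\pi/2\}\big]\le2e^{\lambda(1-\pi)+r/8-(\lambda-r)(1-\pi/2)}\le2e^{-\lambda\pi/2+9r/8}\le2e^{-r}.$$

Thus $\mathbb E(Z'-Z)$ is negligible. □

**Theorem 3.** *For $p\ge2$ and $\delta$ as in (1), there is a public-coin ℓ_p-sampler with failure probability $\delta$ that uses $n^{1-2/p}\log\frac1\delta\cdot\log^{O(1)}n$ bits in the worst case.*

*Proof.* Given $R$, the run in Algorithm 5 and the estimates $Z$ and $Z^*$ are independent. By Lemmas 10 and 11, up to negligible errors,

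$$\mathbb P(I=i)=\pi\mu(i)\cdot\frac{\pi_0}{2\pi}=\frac{\pi_0}2\,\mu(i),$$

and, for $x_i\ne0$,

$$\mathbb E[W\mathbf 1\{I=i\}]=\frac1{\pi^*}\cdot\frac{\pi^*p\ln4}{p\ln4}=1 .$$

Also $W=O(1/\gamma_0)=n^{O(1)}$. So Algorithm 5 is a trial with $a=\pi_0/2$. It uses $n^{1-2/p}\,\tau\log^{O(1)}n$ bits, and Lemma 5 completes the proof. □
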